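# MINIMAX REGRET OF CONTEXTUAL BANDITS WITH RANDOMIZED POLICIES, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

Multiplicative weights with importance sampling is the standard way to compete with finitely many policies in a contextual bandit. For rich classes of randomized policies, however, the known regret bounds exceed the full-information regret by a power of the horizon $T$. We determine the minimax expected regret of every class of randomized policies, for $K<\infty$ arms, bounded rewards and a known horizon, up to factors polynomial in $K$ and $\log T$. Against an oblivious environment it equals the full-information regret. Against an adaptive environment it is governed by the square roots of the arm probabilities, and it can be larger by a power of $T$. For Lipschitz policies on $[0,1]^p$ the two exponents of $T$ are $\max(1/2,\,1-1/p)$ and $p/(p+1)$. An analogue of the first result is proved for i.i.d. contexts and countable classes. The algorithms run multiplicative weights on a tree, with one temperature per level. No computational efficiency is claimed.

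**Key words**: Contextual bandits; multiplicative weights; chaining; minimax regret.

## 1. INTRODUCTION

Abdulla and Bhatnagar [1] turned Simulated Annealing with Multiplicative Weights (SAMW) into a bandit algorithm, SAMWMIX. Given a set $A$ of $K$ arms, it draws an arm from the probability vector

$$\phi_{k+1}(a)=(1-\gamma_k)\frac{\exp\big(\sum_{s\le k}\eta_s\hat X_s^a\big)}{\sum_{b\in A}\exp\big(\sum_{s\le k}\eta_s\hat X_s^b\big)}+\frac{\gamma_k}{K},\tag{1}$$

where $\hat X_s^a$ is an importance-sampled reward. The first term is the multiplicative-weights kernel and the second is an 'explore' term. Their paper closes by suggesting that this kernel be used for contextual bandits.

We ask how much such a kernel can achieve there when the competing policies, like (1), are randomized. With full information, rich classes are handled by chaining: nearby policies have nearly equal rewards, so it is cheap to choose between them. Importance sampling seems to destroy this advantage, because it divides a small difference by a small probability. We show that the advantage can be recovered when the environment does not react to the player, and we find how much of it is lost when the environment does react.

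### 1.1 *Contextual Bandits with Randomized Policies*

Let $\mathcal X$ be any set of contexts, let $K\ge2$, and let the horizon $T\ge4$ be known. Let $\Pi$ be any nonempty set of policies $\pi:\mathcal X\to\Delta(A)$, where $\Delta(A)$ is the set of probability vectors on $A$. At step $k$ the environment chooses a context $x_k$ and rewards $r_k\in[0,1]^A$. The player sees $x_k$, draws an arm $a_k$ from any distribution it likes, and sees $r_k(a_k)$. Its regret is

$$\mathrm{Reg}=\sup_{\pi\in\Pi}\sum_{k=1}^T\langle\pi(x_k),r_k\rangle-\sum_{k=1}^Tr_k(a_k).$$

An *oblivious* environment fixes the whole sequence in advance. An *adaptive* one chooses $(x_k,r_k)$ as a function of $a_1,\dots,a_{k-1}$. Write $R_T^{\rm obl}$ and $R_T^{\rm ad}$ for the two minimax values of $E(\mathrm{Reg})$. Write $R_T^{\rm full}$ for the oblivious value when all of $r_k$ is revealed after each step. A randomized environment is a mixture of deterministic ones, so it may be used in lower bounds.

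We measure a class $\mathcal F$ of real functions on $\mathcal X$ by sequential shattering [18]. Consider a complete binary tree of depth $m$ in which each internal node carries a context $x$ and two numbers $\alpha,\beta$ with $\beta-\alpha\ge s>0$. The tree is *$s$-shattered* if every root-to-leaf path has an $f\in\mathcal F$ with $f(x)\le\alpha$ wherever the path turns left and $f(x)\ge\beta$ wherever it turns right. Let $g_m(\mathcal F)$ be the supremum of the $s$ for which such a tree exists, or $0$ if there is none.

Let $\Pi_a$ be the class of functions $x\mapsto\pi(a|x)$, and let $\sqrt{\gamma+\Pi_a}$ be the class of functions $x\mapsto\sqrt{\gamma+\pi(a|x)}$. Define

$$C_T=\max_{a\in A}\ \max_{1\le m\le T}\sqrt{mT}\;g_m(\Pi_a),\qquad D_T=\max_{a\in A}\ \max_{1\le m\le T}\sqrt{mT}\;g_m\Big(\sqrt{m/T+\Pi_a}\Big).\tag{2}$$

Throughout, $\log$ is the natural logarithm and $c$ is an absolute constant that may change from line to line. We prove that, for every $\Pi$,

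$$C_T/8\ \le\ R_T^{\rm full}\ \le\ R_T^{\rm obl}\ \le\ cK^2(\log T)^{5/2}(1+C_T),\tag{3}$$

$$D_T/832\ \le\ R_T^{\rm ad}\ \le\ cK^{3/2}(\log T)^{3/2}(1+D_T).\tag{4}$$

### 1.2 *Survey of Chaining and Contextual Bandits*

For $N$ policies, EXP4 [3] has regret $O(\sqrt{KT\log N})$. Recent work approaches this rate with oracle-efficient algorithms [4]. Beygelzimer *et al.* [6] treated VC classes with i.i.d. data, and argued that contextual bandits admit nearly the same guarantees as supervised learning. Daniely and Helbertal [9] proved a result of that kind for online multiclass classification. Both results concern deterministic policies, for which a cover at a single scale is nearly optimal.

Classes of randomized policies, such as the Lipschitz policies of Hazan and Megiddo [13], need many scales. With full information this is well understood, through chained exponential weights [8] and the sequential complexities of Rakhlin, Sridharan and Tewari [18]. Cesa-Bianchi *et al.* [7] extended chaining to forms of partial feedback that are richer than bandit feedback. For bandit feedback and i.i.d. contexts, Rakhlin and Sridharan [17] bounded the regret by the geometric mean of $KT$ and a Rademacher complexity.

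The closest work, and the best general bound known to us, is that of Foster and Krishnamurthy [12]. They combine chaining with uniform exploration, for policies induced by score functions. The table gives the exponents of $T$ for classes whose sequential entropy at scale $\epsilon$ is of order $\epsilon^{-p}$.

| | $p\le1$ | $1\le p\le2$ | $p\ge2$ |
|---|---|---|---|
| EXP4 on one cover | $\frac{p+1}{p+2}$ | $\frac{p+1}{p+2}$ | $\frac{p+1}{p+2}$ |
| Foster and Krishnamurthy [12] | $\frac{p+2}{p+4}$ | $\frac{p+2}{p+4}$ | $\frac p{p+1}$ |
| This paper, adaptive | $\frac12$ | $\frac p{p+1}$ | $\frac p{p+1}$ |
| This paper, oblivious | $\frac12$ | $\frac12$ | $\frac{p-1}p$ |
| Full information | $\frac12$ | $\frac12$ | $\frac{p-1}p$ |

Filmus *et al.* [11] showed that an adaptive environment can cost a factor of about $K$ in bandit multiclass classification. The separation found here is a power of $T$, and it occurs with two arms.

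1.2.1 *Contributions and Outline*: The paper contains the following results.

1. A tree version of the SAMW kernel that chains under bandit feedback, with distances measured between square roots of probabilities (§2).
2. A randomized 'explore' term that leaves every policy unchanged on average and makes its square root Lipschitz. This gives (3), and an analogue for i.i.d. contexts (§3).
3. The upper and lower bounds (4) for adaptive environments (§4).
4. Both optimal exponents for Lipschitz policies, and a dimension-free bound for Boltzmann policies (§5).

## 2. SAMW ON A TREE

Consider a finite tree with root $o$ and all leaves at depth $J$. It has at most $e^{H_j}$ nodes at depth $j$, where $H_j>0$ for $1\le j\le J$. At step $k$, before the arm is drawn, each leaf $z$ announces a vector $q_k^z\in\Delta(A)$. We assume that there are known numbers $h_1,\dots,h_J>0$ such that

$$\Big|\sqrt{q_k^z(a)}-\sqrt{q_k^{z'}(a)}\Big|\le h_j\quad\text{for all }k,a,\text{ whenever }z,z'\text{ share an ancestor at depth }j-1.\tag{5}$$

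The algorithm TREE-SAMW uses the stepsizes $\eta_j=h_j^{-1}\sqrt{H_j/(2KT)}$. Every node $v\ne o$ has a weight $w_k(v)$. The weights of siblings sum to one and are initially equal. We omit the index $k$ where possible.

Put $\phi^z=q^z$ at a leaf, and $\phi^u=\sum_vw(v)\phi^v$ at any other node $u$, the sum being over its children. For a node $v$ with parent $u$, define the floor and its increment by

$$\underline q^v(a)=\min_{z\text{ below }v}q^z(a),\qquad \xi^v=\underline q^v-\underline q^u\ge0.$$

The floor of the root is defined in the same way, and that of a leaf $z$ is $q^z$.

The algorithm draws $a_k$ from $\phi^o$. With $\ell_k=1-r_k$, it forms $\hat\ell=\ell_k(a_k)/\phi^o(a_k)$. It sets $\mu(z)=0$ at the leaves and works upward. For $u$ at depth $j-1$ and its children $v$,

$$y(v)=\frac1{\eta_j}\log\big(1+\eta_j\,\xi^v(a_k)\,\hat\ell\big),\qquad \mu(u)=-\frac1{\eta_j}\log\sum_vw_k(v)e^{-\eta_j(y(v)+\mu(v))},\tag{6}$$

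$$w_{k+1}(v)=w_k(v)\,e^{-\eta_j(y(v)+\mu(v)-\mu(u))}.\tag{7}$$

Several ingredients have precedents:

- Nested exponential weights were used by Martin *et al.* [15] for bandits whose arms form a hierarchy.
- The logarithm in $y(v)$ is the logarithmic smoothing of [19], a relative of implicit exploration [16].
- Eldowa *et al.* [10] showed that EXP4 improves when its experts are close in a divergence. That is a single-scale counterpart of the following bound.

***Theorem* 1** — *Under (5), against any adaptive environment, TREE-SAMW satisfies*

$$E\Big(\max_z\sum_{k=1}^T\langle q_k^z,r_k\rangle-\sum_{k=1}^Tr_k(a_k)\Big)\le6\sum_{j=1}^Jh_j\sqrt{KTH_j}.$$

PROOF: Let $E_k$ denote expectation over $a_k$, given everything chosen before it.

*Comparison with a leaf.* Let $v$ be at depth $j$, with parent $u$. Since $w_1(v)\ge e^{-H_j}$ and $w_{T+1}(v)\le1$, (7) gives

$$\sum_k\mu_k(u)\le\sum_k\big(y_k(v)+\mu_k(v)\big)+H_j/\eta_j.\tag{8}$$

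By (6), $E_ke^{\eta_jy_k(v)}\le1+\eta_j\langle\xi_k^v,\ell_k\rangle\le e^{\eta_j\langle\xi_k^v,\ell_k\rangle}$. Hence $Z(v)=\sum_k(y_k(v)-\langle\xi_k^v,\ell_k\rangle)$ satisfies $Ee^{\eta_jZ(v)}\le1$. By Jensen's inequality, the maximum of $Z(v)$ over the nodes at depth $j$ has expectation at most $H_j/\eta_j$.

The increments $\xi^v$ on the path to a leaf $z$ add up to $q^z-\underline q^o$. Summing (8) along the path therefore yields

$$E\sum_k\mu_k(o)\le E\min_z\sum_k\langle q_k^z-\underline q_k^o,\ell_k\rangle+2\sum_jH_j/\eta_j.\tag{9}$$

*One step.* Write $a=a_k$ and $b(v)=(\phi^v(a)-\underline q^v(a))\hat\ell\ge0$. For a child $v$ of $u$, put

$$b'(v)=\xi^v(a)\hat\ell+b(v)=(\phi^v(a)-\underline q^u(a))\hat\ell,$$

so that $b(u)=\sum_vw(v)b'(v)$. We have $0\le y(v)\le\xi^v(a)\hat\ell$. By Jensen's inequality in (6) and induction from the leaves, $0\le\mu(v)\le b(v)$ at every node. In particular, $0\le y(v)+\mu(v)\le b'(v)$.

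For $t\ge0$ we have $e^{-t}\le1-t+t^2/2$ and $\log(1+t)\ge t-t^2/2$. Together with $\log t\le t-1$, these give

$$\mu(u)\ge\sum_vw(v)\Big(y(v)+\mu(v)-\frac{\eta_j}2b'(v)^2\Big)\ge\sum_vw(v)\Big(\xi^v(a)\hat\ell+\mu(v)-\eta_jb'(v)^2\Big).$$

Consequently,

$$b(u)-\mu(u)\le\sum_vw(v)\big(b(v)-\mu(v)+\eta_jb'(v)^2\big).\tag{10}$$

The number $\phi^v(a)$ lies between the smallest and the largest $q^z(a)$ below $u$. So (5) gives $0\le\sqrt{\phi^v(a)}-\sqrt{\underline q^u(a)}\le h_j$, and hence

$$b'(v)^2\le4h_j^2\,\phi^v(a)\,\hat\ell^2.$$

The right side is linear in $\phi^v(a)$. If each node at depth $j$ is weighted by the product of the weights on its path, the average of $\phi^v(a)$ is $\phi^o(a)$. Iterating (10) thus gives

$$b(o)-\mu(o)\le4\phi^o(a)\hat\ell^2\sum_j\eta_jh_j^2.$$

Finally, $E_k(\phi^o(a_k)\hat\ell^2)\le K$ and $E_kb(o)=\langle\phi^o-\underline q^o,\ell_k\rangle$. Combining these with (9), the expected regret is at most

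$$\sum_j\big(2H_j/\eta_j+4KT\eta_jh_j^2\big)=4\sqrt2\sum_jh_j\sqrt{KTH_j}.\qquad\square$$

## 3. SAMWMIX WITH A RANDOM THRESHOLD

Probabilities that differ by $\epsilon$ can have square roots that differ by $\sqrt\epsilon$. So Theorem 1 alone does not give the full-information rate.

A small example shows the remedy. Take two arms and two policies, which pull the second arm with probability $0$ and $\epsilon$. The player tosses one coin at the start. With probability $\epsilon$ it runs an ordinary two-armed bandit algorithm, and otherwise it always pulls the first arm. Against an oblivious environment its expected regret is $O(\epsilon\sqrt T)$, whereas Theorem 1 gives $O(\sqrt{\epsilon T})$. We now do this at all levels of probability at once.

Let $d=1/(2K)$. For $q\in\Delta(A)$ and a threshold $\delta\in(0,d]$, put $\rho_\delta(a)=q(a)/(q(a)+\delta)$ and

$$\psi_\delta(q)(a)=\Big(1-d\sum_b\rho_\delta(b)^2\Big)\frac{q(a)\rho_d(a)}{\sum_bq(b)\rho_d(b)}+d\,\rho_\delta(a)^2.\tag{11}$$

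This probability vector has the same two-part form as (1). Its 'explore' term is nearly uniform over the arms with $q(a)\gg\delta$, and nearly zero on those with $q(a)\ll\delta$.

***Lemma* 1** — *(i) If $\delta$ is uniform on $(0,d]$, then $E\psi_\delta(q)=q$. (ii) If $\|q-q'\|_\infty\le\epsilon$, then for every $a$,*

$$\Big|\sqrt{\psi_\delta(q)(a)}-\sqrt{\psi_\delta(q')(a)}\Big|\le\min(1,3\epsilon/\delta).$$

PROOF: Put $U=1-d\sum_b\rho_\delta(b)^2$ and $W=\sum_bq(b)\rho_d(b)=1-d\sum_b\rho_d(b)$. Both lie in $[1/2,1]$. We have

$$E\big(d\rho_\delta(a)^2\big)=\int_0^d\frac{q(a)^2}{(q(a)+t)^2}\,\mathrm dt=q(a)-q(a)\rho_d(a).$$

Summing over $a$ gives $E(U)=W$, and (i) follows.

For (ii), observe that $\sqrt{\psi_\delta(q)(a)}$ is the Euclidean length of

$$\Big(\sqrt{U/W}\cdot\frac{q(a)}{\sqrt{q(a)+d}},\ \ \sqrt d\,\rho_\delta(a)\Big).$$

Let $\omega=\epsilon/\delta$, and replace $q$ by $q'$. Each $\rho_\delta(b)$ and each $\rho_d(b)$ changes by at most $\omega$. So $U$ changes by at most $\omega$, and $W$ by at most $\omega/2$. Then $\log\sqrt{U/W}$ changes by at most $3\omega/2$. As $\sqrt{U/W}\le\sqrt2$, that factor changes by at most $3\omega/\sqrt2$.

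The factor $q(a)/\sqrt{q(a)+d}$ is at most $1$, and it changes by at most $\epsilon/\sqrt d\le\omega\sqrt d\le\omega/2$. The two coordinates therefore change by at most $2\sqrt2\,\omega$ and $\omega/2$, and the length by at most $3\omega$. The bound $1$ is trivial. $\square$

To build a tree we use the expert construction of [5, 18], whose proof we include. A *predictor* is a rule that outputs a number at step $k$ after seeing $x_1,\dots,x_k$.

***Lemma* 2** — *Let $\mathcal F$ take values in $[0,2)$, let $s\ge1/T$, and suppose $g_m(\mathcal F)<s$. There is a set of at most $T^{3(m-1)}$ predictors with the following property. For every $f\in\mathcal F$ and every $x_1,\dots,x_T$, one of them is within $s$ of $f(x_k)$ at all steps.*

PROOF: For $V\subseteq\mathcal F$, let $\dim V$ be the largest depth of a tree that $V$ $s$-shatters, with $\dim\emptyset=-1$. Then $\dim\mathcal F\le m-1$. Given $x$, let $V_i=\{f\in V:is\le f(x)<(i+1)s\}$ for $0\le i<2T$.

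If $V\ne\emptyset$ and $i'\ge i+2$, the sets $V_i$ and $V_{i'}$ cannot both have dimension $\dim V$. Otherwise their trees could be joined under a new root at $x$. Hence there is a *default value* within $s$ of $f(x)$ for every $f$ that belongs to a set $V_i$ of dimension $\dim V$.

A predictor is specified by a list of at most $m-1$ pairs $(k,i)$ with distinct $k$. It starts with $V=\mathcal F$. At a listed step it outputs $is$ and replaces $V$ by $V_i$. At other steps it outputs the default value, or $0$ if $V$ is empty.

Given $f$, list successively the steps at which the default is more than $s$ away from $f(x_k)$, each with the index $i$ for which $f\in V_i$. Then $f$ stays in $V$, and each listed step lowers $\dim V$. So $m-1$ pairs suffice. The number of lists is at most $(1+2T^2)^{m-1}\le T^{3(m-1)}$. $\square$

For a number $B\ge1$, set

$$J=\lfloor\log_4T\rfloor,\qquad s_j=\frac{B}{2^j\sqrt T},\qquad H_j=4K\,4^j\log T.$$

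These choices give

$$\frac1T\le s_J\le\frac{2B}T,\qquad s_{j-1}\sqrt{KTH_j}=4KB\sqrt{\log T}.\tag{12}$$

Take $B=1+C_T$. By (2), $g_{4^j}(\Pi_a)<s_j$ for $0\le j\le J$. Lemma 2 supplies, for each arm, a set of *level-$j$ predictors* of accuracy $s_j$. At level $0$ there is one predictor per arm, and these label the root. A node at depth $j-1$ has one child for each way of choosing a level-$j$ predictor for every arm. There are at most $e^{H_j}$ nodes at depth $j$. For every $\pi$ and every context sequence, some leaf *tracks* $\pi$, meaning that all the predictors on its path are accurate for $\pi$ at all steps.

Let $\theta_j^a$ denote the current outputs of the predictors on the path to a leaf. Call the leaf *valid* at this step if some $q\in\Delta(A)$ satisfies $|q(a)-\theta_j^a|\le s_j$ for all $j$ and $a$. Its vector $q^z$ is then the $q$ of least Euclidean norm with this property.

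The other leaves follow a *copying rule*. An invalid leaf finds its deepest ancestor that has a valid leaf below it, and copies the first such leaf in a fixed order. If no leaf is valid, all use the uniform vector. Thus the leaves below any node either all use vectors of valid leaves below that node, or all use one common vector. It follows that

$$\|q^z-q^{z'}\|_\infty\le2s_{j-1}\quad\text{whenever }z,z'\text{ share an ancestor at depth }j-1.\tag{13}$$

A leaf that tracks $\pi$ is always valid, and it satisfies $\|q_k^z-\pi(x_k)\|_\infty\le2s_J$.

The algorithm TREE-SAMWMIX draws $\delta$ once, uniformly from $(0,d]$. It then runs TREE-SAMW with leaf vectors $\psi_\delta(q_k^z)$ and with $h_j=\min(1,6s_{j-1}/\delta)$.

***Theorem* 2** — *For every class $\Pi$, the bounds (3) hold. The upper bound is attained by TREE-SAMWMIX.*

PROOF: Fix an oblivious sequence, a policy $\pi$ and a leaf $z$ that tracks it. None of these depends on $\delta$. Condition (5) holds by (13) and Lemma 1(ii), so Theorem 1 gives

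$$E\Big(\sum_kr_k(a_k)\,\Big|\,\delta\Big)\ge\sum_k\langle\psi_\delta(q_k^z),r_k\rangle-6\sum_jh_j\sqrt{KTH_j}.$$

By Lemma 1(i), the first sum on the right has mean $\sum_k\langle q_k^z,r_k\rangle$. This is within $2KTs_J\le4KB$ of the reward of $\pi$.

Put $t=12Ks_{j-1}\ge1/T$. Then $E(h_j)=t(1+\log(1/t))$ if $t\le1$, and $E(h_j)=1$ otherwise. In both cases $E(h_j)\le12Ks_{j-1}(1+\log T)$. By (12),

$$E(\mathrm{Reg})\le288K^2BJ(1+\log T)\sqrt{\log T}+4KB,$$

which is the upper bound. The middle inequality in (3) is immediate.

The lower bound is the standard block argument [5, 18]. Take a tree of depth $m\le T$ that is $s$-shattered by $\Pi_a$. Use $m$ blocks of $n=\lfloor T/m\rfloor\ge T/(2m)$ steps, and give all arms reward $1/2$ in any remaining steps. During a block, show the context of the current node. Give arm $a$ the reward $(1+\sigma_k)/2$, where the $\sigma_k$ are independent fair signs, and give the other arms $1/2$.

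Let $G$ be the sum of $r_k(a)-1/2$ over the block. Move right if $G>0$, and left otherwise. The policy belonging to the final path earns at least $n/2+\max(\alpha G,\beta G)$ in each block, while the player earns $n/2$ in expectation. By Khintchine's inequality,

$$E\max(\alpha G,\beta G)\ge\frac s2E|G|\ge\frac s4\sqrt{n/2}\ge\frac s8\sqrt{T/m}.$$

Summing over the blocks gives $R_T^{\rm full}\ge s\sqrt{mT}/8$. $\square$

The upper bound is an average over $\delta$. We make no claim that it holds with high probability.

### 3.1 *Stochastic Contexts*

For i.i.d. contexts, shattered trees can be replaced by shattered sets. Define $\bar g_m$ like $g_m$, but require all nodes at the same depth to carry the same $(x,\alpha,\beta)$. This is ordinary fat-shattering. Define $\bar C_T$ from $\bar g_m$ as in (2).

We use the following consequence of the covering bound of Alon *et al.* [2]. Suppose that $\mathcal F$ takes values in $[0,1]$, that $s\ge1/T$, and that $\bar g_m(\mathcal F)<s$. Then, on any list of at most $2T$ points, a subset of $\mathcal F$ with pairwise sup-distances greater than $4s$ has at most $N=\lceil\exp(cm\log^2T)\rceil$ members. The passage from this bound to predictors is a form of the stochastic sequential covering of Wu *et al.* [20].

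***Theorem* 3** — *Let $\Pi$ be a countable class of measurable policies. Consider environments in which the contexts are i.i.d. with an unknown law, and the whole sequence $(x_k,r_k)$ is drawn before play, independently of the player's randomization. The minimax value of $E(\mathrm{Reg})$ lies between $\bar C_T/8$ and $cK^2(\log T)^4(1+\bar C_T)$.*

PROOF: For the upper bound we may assume $K\le T$, since $\mathrm{Reg}\le T$. Take $B=1+\bar C_T$. Level $0$ is unchanged, because $\bar g_1=g_1$.

Fix $j\ge1$ and $a$, and put $\mathcal F=\Pi_a$, $m=4^j$ and $s=s_j$. Given a list of points, go through $\mathcal F$ in a fixed order, and keep each function whose sup-distance on these points from all those already kept exceeds $4s$. The resulting *net* has at most $N$ members, covers $\mathcal F$ within $4s$, and does not depend on the order of the points.

Let $\nu=\lceil\log_2(N^2T^4)\rceil$. For each $n=1,2,4,\dots$ below $T$, a predictor names an index in the net on $x_1,\dots,x_n$. It follows that member during steps $n+1,\dots,2n$, except on a list of at most $\nu$ steps. At the listed steps, and at step $1$, it outputs specified multiples of $s$ in $[0,1]$. The logarithm of the number of predictors is at most $cm\log^4T$.

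These predictors achieve accuracy $20s$ for every $f\in\mathcal F$, unless the following happens for some $n$. Two functions are within $4s$ on $x_1,\dots,x_n$, yet more than $20s$ apart at more than $\nu$ of $x_{n+1},\dots,x_{2n}$. (Extend the i.i.d. sequence if $2n>T$.) Their representatives in the net on all $2n$ points are then within $12s$ on the first half, and more than $12s$ apart at more than $\nu$ points of the second half.

Swap each pair $x_i,x_{n+i}$ independently with probability $1/2$. This preserves both the law of the sequence and that net. For a fixed pair of representatives, the event just described has probability at most $2^{-\nu}$ under the swaps. So it occurs for some pair with probability at most $N^22^{-\nu}\le T^{-4}$. There are at most $T^3$ triples $(a,j,n)$, so failures contribute at most $1$ to the expected regret.

Condition on a sequence with no failure. The proof of Theorem 2 applies with $20s_j$ in place of $s_j$ and with $H_j=cK4^j\log^4T$. This gives the upper bound.

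For the lower bound, draw the contexts uniformly from $m\le T$ points that are $s$-shattered by $\Pi_a$, and use the random rewards of Theorem 2. Let $S$ be the sum of the signs occurring at one of these points. Then $ES^2=T/m$ and $ES^4\le4(T/m)^2$. Hölder's inequality in the form

$$E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\tag{14}$$

gives $E|S|\ge\frac12\sqrt{T/m}$. Each point contributes at least $sE|S|/4$ to the expected regret, for a total of at least $s\sqrt{mT}/8$. $\square$

The upper bound covers the stochastic contextual bandit, in which the pairs $(x_k,r_k)$ are i.i.d. There it also bounds the regret relative to the policy with the best mean reward. The lower bound is claimed only for $\mathrm{Reg}$ as defined in §1.1.

## 4. TREE-SAMW IN ADAPTIVE ENVIRONMENTS

An adaptive environment can learn about $\delta$ from the arms that are pulled, so the averaging in Theorem 2 fails. We therefore run TREE-SAMW without (11), on a different tree.

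Take $B=1+D_T$, with $J$, $s_j$ and $H_j$ as before, and put $\gamma_j=4^j/T$. By (2), $g_{4^j}(\sqrt{\gamma_j+\Pi_a})<s_j$. Build the tree of §3 from the level-$j$ predictors that Lemma 2 provides for the classes $\sqrt{\gamma_j+\Pi_a}$. Note that

$$s_j\sqrt{\gamma_j}=B/T\quad\text{at every level.}\tag{15}$$

Fix a step, a leaf and an arm $a$. Project the output of the level-$j$ predictor onto $[\sqrt{\gamma_j},\sqrt{\gamma_j+1}]$, which does not harm its accuracy. Write the result as $\sqrt{\gamma_j+t_j}$, with $t_j\in[0,1]$. Set $\zeta_0(a)=\sqrt{t_0}$, and for $j\ge1$ let

$$\zeta_j(a)=\text{the point of }\big[\zeta_{j-1}(a)-3s_{j-1},\ \zeta_{j-1}(a)+3s_{j-1}\big]\text{ nearest to }\sqrt{t_j}.\tag{16}$$

All these numbers lie in $[0,1]$. Call the leaf valid if $\|\zeta_J\|_2^2\ge1/2$, and in that case let $q^z(a)=\zeta_J(a)^2/\|\zeta_J\|_2^2$. Invalid leaves follow the copying rule.

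***Theorem* 4** — *For every class $\Pi$, TREE-SAMW on this tree, with $h_j=34\sqrt K\,s_{j-1}$, has expected regret at most $cK^{3/2}(\log T)^{3/2}(1+D_T)$ against every adaptive environment.*

PROOF: We may assume $B\le T/(24K)$, since otherwise $\mathrm{Reg}\le T\le24KB$.

We first check (5). Two leaves with a common ancestor at depth $j-1$ share $\zeta_{j-1}$. By (16), their final vectors $\zeta,\zeta'$ satisfy $\|\zeta-\zeta'\|_\infty\le12s_{j-1}$. If both leaves are valid, then

$$\Big\|\frac\zeta{\|\zeta\|_2}-\frac{\zeta'}{\|\zeta'\|_2}\Big\|_2\le\frac{2\|\zeta-\zeta'\|_2}{\|\zeta\|_2}\le24\sqrt{2K}\,s_{j-1}\le h_j.$$

The copying rule extends (5) to all leaves.

Now let the leaf track $\pi$, and write $t=\pi(a|x_k)$. The accuracy of the predictors gives

$$|t_j-t|\le s_j\big(\sqrt{\gamma_j+t_j}+\sqrt{\gamma_j+t}\big)\le3s_j\sqrt{\max(t_j,t,\gamma_j)}.$$

If the maximum is $\gamma_j$, then $|t_j-t|\le3B/T$ by (15). Otherwise $|\sqrt{t_j}-\sqrt t|\le3s_j$. Thus $\sqrt{t_j}$ belongs to

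$$I_j=\big\{\zeta\ge0:\ |\zeta-\sqrt t|\le3s_j\ \text{ or }\ |\zeta^2-t|\le3B/T\big\}.$$

This set is an interval, being the union of two intervals that contain $\sqrt t$.

We claim that $\zeta_j(a)\in I_j$ for every $j$. This holds for $j=0$. Suppose $\zeta_{j-1}(a)\in I_{j-1}$. Then the interval in (16) meets $I_j$, since either it contains $\sqrt t$ or its midpoint lies in $I_j$. Projecting a point of $I_j$ onto an interval that meets $I_j$ gives a point of $I_j$. This proves the claim.

At level $J$ we obtain $|\zeta_J(a)^2-t|\le\max(6s_J,3B/T)\le12B/T$. These errors sum over the arms to at most $12KB/T\le1/2$. So the leaf is valid, and $\|q^z-\pi(x_k)\|_1\le24KB/T$.

A tracking leaf exists for every policy on every realized context sequence. Theorem 1 and (12) now give

$$E(\mathrm{Reg})\le816K^{3/2}BJ\sqrt{\log T}+24KB.\qquad\square$$

### 4.1 *A Matching Lower Bound*

The environment in the next proof keeps the reward of one arm constant while that arm is not pulled, and redraws it after each pull. A player who pulls the arm rarely allows its total reward to fluctuate widely, which benefits the best policy in hindsight. A player who pulls it often pays a small charge each time.

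***Theorem* 5** — *For every class $\Pi$, $R_T^{\rm ad}\ge D_T/832$.*

PROOF: Let $m\le T$ and $\gamma=m/T$. Take a tree of depth $m$ that is $s$-shattered by $\sqrt{\gamma+\Pi_a}$. The two numbers at any node can be written as $\sqrt{\gamma+\alpha}$ and $\sqrt{\gamma+\beta}$, with $0\le\alpha<\beta\le1$. With $\epsilon=\beta-\alpha$, we have

$$\epsilon\ge s\sqrt{\gamma+\beta}.\tag{17}$$

Use $m$ blocks of $n=\lfloor1/\gamma\rfloor$ steps, as in Theorem 2. Show the context of the current node, give the arms other than $a$ the reward $1/2$, and move according to the sign of $G=\sum(r_k(a)-1/2)$. The policy belonging to the final path earns at least $n/2+\max(\alpha G,\beta G)$ in each block. We analyse one block, conditionally on the past.

*The rewards of arm $a$.* Put

$$\kappa=\lceil4n\beta\rceil,\qquad L=\lceil n/\kappa\rceil,\qquad\lambda=\frac{\epsilon n}{13\kappa^{3/2}}.$$

Since $\kappa\le4n$, we have $L\le4n/\kappa$. Also $\lambda\le1/52$. Divide the block into segments. A segment ends as soon as the player pulls $a$, or it has lasted $L$ steps, or the block ends. Throughout segment $i$, arm $a$ has reward $\frac12+\frac14(\sigma_i-\lambda)$, where $\sigma_i$ is a fresh fair sign.

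Let $L_i$ be the length of segment $i$, let $M=\sum_i\sigma_iL_i$, and let $N$ be the number of pulls of $a$ in the block. The player learns nothing about $\sigma_i$ before its last choice in segment $i$. So $\sigma_i$ is jointly independent of the earlier segments, of $L_i$, and of whether segment $i$ ends with a pull. Hence $EM=0$ and $EM^2=E\sum_iL_i^2$, and the player's expected reward is $n/2-\lambda E(N)/4$.

We have $G=(M-\lambda n)/4$ and $\beta n\le\kappa/4$. The expected regret $R$ attributable to the block therefore satisfies

$$4R\ge\frac\epsilon2E|M|-\frac{\lambda\kappa}4+\lambda E(N).\tag{18}$$

*Frequent pulls.* If $E(N)\ge\kappa/2$, then (18) gives $4R\ge\lambda\kappa/4=\epsilon n/(52\sqrt\kappa)$.

*Rare pulls.* Suppose $E(N)<\kappa/2$. There are at most $N+\lceil n/L\rceil\le N+\kappa$ segments. By the Cauchy–Schwarz and Jensen inequalities,

$$EM^2\ge E\frac{n^2}{N+\kappa}\ge\frac{2n^2}{3\kappa}.$$

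Moreover, $\sum_iL_i^2\le nL\le V$ always, where $V=4n^2/\kappa$. The function $\Phi(t,v)=t^4+6t^2v+3v^2$ satisfies

$$E\,\Phi(t+\sigma l,\,v-l^2)=\Phi(t,v)-2l^4$$

for a fair sign $\sigma$. Applying this segment by segment, starting from $(0,V)$, gives $EM^4\le3V^2$. By (14),

$$E|M|\ge\frac{(2/3)^{3/2}}{4\sqrt3}\cdot\frac n{\sqrt\kappa}\ge\frac n{13\sqrt\kappa}.$$

So (18) again gives $4R\ge\epsilon n/(52\sqrt\kappa)$.

*Summing over the blocks.* We have $\kappa\le4(1+n\beta)$ and $1/(2\gamma)\le n\le1/\gamma$. With (17), these give

$$R\ge\frac{\epsilon n}{416\sqrt{1+n\beta}}\ge\frac{\epsilon}{832\sqrt\gamma\sqrt{\gamma+\beta}}\ge\frac s{832\sqrt\gamma}.$$

The $m$ blocks contribute at least $s\sqrt{mT}/832$. $\square$

Theorems 4 and 5 together prove (4).

## 5. LIPSCHITZ AND BOLTZMANN POLICIES

In the first example $K$ and $p$ are fixed, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

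***Corollary* 1** — *Suppose that $g_m(\Pi_a)=O(m^{-1/p})$ for every $a$, where $p>0$. Then*

$$R_T^{\rm obl}=\tilde O\big(T^{\max(1/2,\,1-1/p)}\big),\qquad R_T^{\rm ad}=\tilde O\big(T^{\max(1/2,\,p/(p+1))}\big).$$

*If $p$ is a positive integer and $\Pi$ consists of all policies on $[0,1]^p$ whose arm probabilities are 1-Lipschitz, both bounds hold with $\tilde\Theta$.*

PROOF: The first bound follows from (2) and (3). A gap $s$ between two values of $\sqrt{\gamma+\pi(a|x)}$ implies a gap of at least $s\max(s,\sqrt\gamma)$ between the probabilities. Hence

$$D_T\le\max_{a,m}\ \min\Big(\sqrt{mT\,g_m(\Pi_a)},\ T\,g_m(\Pi_a)\Big).$$

If $p\le1$, the first term is always $O(\sqrt T)$. If $p>1$, use the first term for $m\le T^{p/(p+1)}$ and the second for larger $m$. Then (4) gives the second bound.

For Lipschitz policies, an $s$-shattered tree of depth $m$ yields $2^m$ functions at pairwise sup-distance at least $s$. The 1-Lipschitz functions from $[0,1]^p$ to $[0,1]$ have metric entropy $O(s^{-p})$ at scale $s$ [14]. So $g_m(\Pi_a)=O(m^{-1/p})$.

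Conversely, choose $m$ points at mutual distance at least $\epsilon=m^{-1/p}/2$. For each subset $S$ of them, let $\pi(a|x)=\max(0,\epsilon-\mathrm{dist}(x,S))$, and give the remaining probability to one other arm. These policies shatter the points with $\alpha=0$ and $\beta=\epsilon$. Taking $m=1$ or $m=T$ gives $C_T=\Omega(T^{\max(1/2,\,1-1/p)})$.

For $m=\lceil T^{p/(p+1)}\rceil$, the numbers $\epsilon$ and $\gamma=m/T$ have the same order. Thus $D_T\ge\sqrt{mT}(\sqrt{\gamma+\epsilon}-\sqrt\gamma)=\Omega(m)$. Now apply the lower bounds in (3) and (4). $\square$

On the unit square, for instance, the minimax regret is $\tilde\Theta(\sqrt T)$ against oblivious environments and $\tilde\Theta(T^{2/3})$ against adaptive ones.

The second example has the Boltzmann form of the kernel in (1). Let $\mathcal F$ be a nonempty class of score maps $f:\mathcal X\to[0,1]^A$, and define $C_T(\mathcal F)$ from its coordinates as in (2). For a temperature $\tau>0$, let $\Pi$ consist of the policies $\pi_f(a|x)\propto e^{f(x,a)/\tau}$.

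***Corollary* 2** — *For this class,*

$$R_T^{\rm ad}\le cK\tau^{-1}(\log T)^{3/2}\big(1+C_T(\mathcal F)\big).$$

*In particular, let $x$ and the vectors $w_a$ range over the unit ball of any Hilbert space. Then the policies $\pi(a|x)\propto e^{\langle w_a,x\rangle/\tau}$ have $R_T^{\rm ad}\le cK\tau^{-1}\sqrt T(\log T)^{3/2}$.*

PROOF: Build the tree of §3 for $\mathcal F$, with $B=1+C_T(\mathcal F)$ and with $[0,1]^A$ in place of $\Delta(A)$. Let each leaf announce the Boltzmann distribution of its score vector.

Changing all scores by at most $\epsilon$ changes each log-probability by at most $2\epsilon/\tau$. So each square root of a probability changes by at most $\epsilon/\tau$, and the distribution changes by at most $2\epsilon/\tau$ in $\ell_1$. By (13), condition (5) holds with $h_j=2s_{j-1}/\tau$. Theorem 1 and (12) bound the expected regret by $(48KJ\sqrt{\log T}+8)B/\tau$.

For the last assertion, use the scores $(1+\langle w_a,x\rangle)/2$ at temperature $\tau/2$. Follow a uniformly random path in an $s$-shattered tree of depth $m$, with directions $\sigma_i=\pm1$ and contexts $x_i$. Then

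$$\frac{ms}2\le E\sup_f\sum_i\sigma_if(x_i,a)=\frac12E\Big\|\sum_i\sigma_ix_i\Big\|\le\frac{\sqrt m}2.$$

Hence $g_m\le1/\sqrt m$ and $C_T(\mathcal F)\le\sqrt T$. $\square$

This bound is free of the dimension and linear in $1/\tau$. Controlling the importance weights through the smallest arm probability would instead cost a factor exponential in $1/\tau$.

## 6. CONCLUSIONS AND FUTURE DIRECTIONS

For every class of randomized policies, the minimax expected regret is given by $C_T$ against oblivious environments and by $D_T$ against adaptive ones, up to the factors shown in (3) and (4). Both rates are attained by multiplicative weights with importance sampling, arranged on a tree. In the oblivious case, replacing the uniform 'explore' term of SAMWMIX by the random threshold (11) removes the polynomial gap between bandit and full-information regret. Theorem 5 and Corollary 1 show that no algorithm can remove that gap in general when the environment is adaptive.

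Several questions remain. The powers of $K$ and $\log T$ have not been optimized. The trees are very large, and efficient versions for particular classes would be useful. We have not determined the best regret attainable with high probability against an oblivious environment. Nor have we determined, for i.i.d. rewards, the exact rate relative to the policy with the best mean reward.
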